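# A LAVRENTIEV GAP FOR FINITE ELEMENTS AND ERROR ESTIMATES IN THE OPTIMAL CONTROL OF QUASILINEAR ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conforming finite element discretization of box-constrained tracking problems is studied for uniformly elliptic quasilinear systems with smooth bounded coefficients. In three dimensions, the method is shown to fail. A system of three equations is constructed with the following property: given a polynomial degree, a bound on the shape regularity and an arbitrary factor, there are smooth data for which all discrete optimal values exceed the true one by that factor, however the mesh is refined. The same happens on an open set of coefficients. Three positive results are proved for linear elements on quasi-uniform meshes. The orders known for scalar equations hold at strict local solutions that have a continuous state and satisfy a constraint qualification and a second-order condition, even if the linearized system is singular. In two dimensions, the optimal values converge for all but countably many enlargements of the control box. A relaxed discretization converges in both dimensions without any condition on the solution.

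**AMS subject classifications.** 35J57, 35J62, 49K20, 49M25, 65N30

**Key words.** Quasilinear elliptic systems, optimal control problems, Lavrentiev phenomenon, singular solutions, finite element approximation, error estimates

## 1. Introduction.

We pursue two goals. The first is to extend the error analysis of elliptic control problems to coupled quasilinear systems. The second, which leads to our main result, is to show that such an extension has a limit: in three dimensions, the standard finite element method may not converge at all.

Error estimates for control-constrained problems go back to Falk [9]. We refer to [3] for semilinear equations and to [16] for the variational discretization. Casas and Tröltzsch [7] unified these arguments in an abstract theorem and applied it to a scalar quasilinear equation; see [8] for nonsmooth coefficients. They named coupled quasilinear systems as a class for which further difficulties arise. Indeed, a system can have several states for one control, and its linearization can be singular. For $n=3$ its states can be discontinuous, as Giusti and Miranda [13] showed.

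Multiple states are usually handled by assuming that the optimal one is nonsingular, as in [6], [10] for the Navier–Stokes equations. Abstract approximation results with equality constraints are given in [2], [14]. For semilinear equations with a singular linearization, Vexler [23] recently obtained normal optimality conditions by means of a shifted equation and unique continuation. None of these works concerns discontinuous states of quasilinear systems.

We consider the problem

$$
\text{(P)}\qquad \min F(y,u):=\frac12\|y-y_d\|_{L^2}^2+\frac\Lambda2\|u\|_{L^2}^2,\qquad \alpha\le u(x)\le\beta\ \text{ a.e. in }\Omega,
$$

where $y\in H_0^1(\Omega)^m$ is any weak solution of

$$
E(y):=-\operatorname{div}[A(x,y)\nabla y]+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

The domain is smooth and convex, and $A$ is smooth, bounded and uniformly elliptic. As in [7], the discrete problem $(\mathrm Q_h)$ minimizes $F$ over all pairs that satisfy the Galerkin equations and the control constraints.

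Finite element functions are dense in $H_0^1$, $F$ is continuous, and limits of discrete feasible pairs are feasible. One might therefore expect that a singular state only slows the convergence down. Theorems 4.1 and 4.2 show that this is false. For $n=m=3$ we construct a system with bounded weak solutions that no Galerkin solution can approach, even if its right-hand side is chosen freely in a bounded subset of $L^2$. For every $\omega>1$, suitable $\Lambda$, a suitable smooth $y_d$, and all sufficiently wide boxes, this gives

$$
\inf(\mathrm Q_h)\ \ge\ \omega\,\min(\mathrm P)\ >\ 0 .
$$

The inequality holds on all meshes of a prescribed shape regularity, including adaptively refined ones, for Lagrange elements of a prescribed degree, and for every discretization of the control. The data depend on the shape bound and on the degree, but the system does not.

Gaps of Lavrentiev type are known for maps into spheres [15], for linear equations with unbounded coefficients and their control [24], [17], and for measure controls [20]. We know of no earlier example of the present kind, with smooth, bounded, uniformly elliptic coefficients and no state constraint. The profile $x/|x|$ is that of [13], and the null Lagrangian in our construction is the one used by Lin [18]. Null Lagrangians were used to construct singular minimizers by Šverák and Yan [22]. The new step is to show that a discrete solution close to this profile would have to stay close to it on all smaller scales.

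The positive results concern linear elements on quasi-uniform meshes. Section 2 extends the estimate of [7, Theorem 2.13], for a quadratic control cost, to problems without a control-to-state mapping. Section 3 applies it to continuous states of (1.1). The gap is proved in Section 4. Section 5 restores convergence by relaxing the discrete state equation, in the spirit of Ball and Knowles [4].

## 2. Error estimates without a control-to-state mapping.

### 2.1. An abstract problem and its optimality conditions.

Let $Y$ and $U$ be Hilbert spaces and $\mathcal K\subset U$ a closed convex set. For $x=(y,u)\in Y\times U$ put
$$F(x)=\Phi(y)+\tfrac\Lambda2\|u-u_d\|^2,$$
where $\Phi$ is convex and of class $C^2$, $u_d\in U$ and $\Lambda>0$. Following [5], we write the state equation in fixed point form:

$$
(\mathcal P)\qquad \min\{F(x):\ x\in\mathcal B,\ \ y=\Psi(x),\ \ u\in\mathcal K\}.
$$

Here $\mathcal B$ is a closed ball centered at a feasible point $\bar x=(\bar y,\bar u)$. A mapping is called completely continuous if it takes weakly convergent sequences to strongly convergent ones.

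**(A1)** *$\Psi$ is of class $C^2$ near $\mathcal B$ and completely continuous on $\mathcal B$.*

We write $\Psi'=(\Psi_y,\Psi_u)$ and $\Psi''$ for the derivatives at $\bar x$. If $\xi_j\rightharpoonup0$, then $\Psi(\bar x+t\xi_j)\to\Psi(\bar x)$ for each small $t$. The Taylor remainders are uniform in $j$, so that $\Psi'\xi_j\to0$ and $\Psi''\xi_j^2\to0$. Hence $\Psi'$ is compact, and so is the self-adjoint operator representing $(\mu,\Psi''[\cdot,\cdot])$ for any $\mu\in Y$.

**(A2)** *There is $\bar\mu\in Y$ such that, with $\bar d:=\Lambda(\bar u-u_d)+\Psi_u^*\bar\mu$,*
$$
\nabla\Phi(\bar y)+\Psi_y^*\bar\mu=\bar\mu,\qquad (\bar d,u-\bar u)\ge0\quad\forall u\in\mathcal K .
$$

Let $\mathcal L(x)=F(x)+(\bar\mu,\Psi(x)-y)$. The critical cone $C_{\bar x}$ consists of all $\xi=(z,v)$ with $z=\Psi'\xi$, $v\in\overline{\operatorname{cone}}(\mathcal K-\bar u)$ and $(\bar d,v)=0$. The second-order condition reads

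$$
\mathcal L''(\bar x)\xi^2>0\qquad\forall\xi\in C_{\bar x}\setminus\{0\}. \tag{2.1}
$$

### 2.2. Approximation of $(\mathcal P)$.

Problem $(\mathcal P_h)$ is obtained by replacing $\Psi,\mathcal K$ by $\Psi_h,\mathcal K_h$.

**(A3)** *The sets $\mathcal K_h\subset\mathcal K$ are closed and convex, and $\operatorname{dist}(\bar u,\mathcal K_h)\to0$. Each $\Psi_h$ is of class $C^1$ near $\mathcal B$ and completely continuous on $\mathcal B$, and*
$$
\sup_{x\in\mathcal B}\big(\|\Psi_h(x)-\Psi(x)\|+\|\Psi_h'(x)-\Psi'(x)\|\big)\le\varepsilon_h\to0 .
$$

The next assumption replaces the invertibility of $I-\Psi_y$.

**(A4)** *There is a set $V=-V\subset U$ with two properties.*

*(i) If $v\in V$ and $\mathcal K_h\ni u_h\to\bar u$ along a sequence $h\to0$, then there are $w_h\to v$ with $u_h+w_h\in\mathcal K_h$ and $(\bar d,w_h)=0$ for small $h$.*

*(ii) If $\mu=\Psi_y^*\mu$ and $\Psi_u^*\mu\perp V$, then $\mu=0$.*

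At a point $x_h=(y_h,u_h)\in Y\times\mathcal K_h$ we consider, for $\theta_h\in\{0,1\}$, the conditions

$$
\begin{aligned}
&\theta_h\nabla\Phi(y_h)+\partial_y\Psi_h(x_h)^*\mu_h=\mu_h,\\
&(d_h,u-u_h)\ge0\quad\forall u\in\mathcal K_h,\qquad d_h:=\theta_h\Lambda(u_h-u_d)+\partial_u\Psi_h(x_h)^*\mu_h .
\end{aligned}\tag{2.2}
$$

**LEMMA 2.1.** *Assume (A1) and (A3).*

*(a) A local solution of $(\mathcal P_h)$ in the interior of $\mathcal B$ satisfies (2.2), either with $\theta_h=1$ or with $\theta_h=0$ and $\mu_h\ne0$. The analogous statement holds for $(\mathcal P)$.*

*(b) Assume also (A2) and (A4). If (2.2) holds at points $x_h\to\bar x$, then $\|\mu_h\|\le C\theta_h$ for small $h$.*

*Proof.* (a) Consider the image of $Y\times\operatorname{cone}(\mathcal K_h-u_h)$ under $\xi\mapsto\Psi_h'(x_h)\xi-z$. If this convex cone equals $Y$, the theorem of Zowe and Kurcyusz [25] gives (2.2) with $\theta_h=1$. In any case the cone contains the range of $I-\partial_y\Psi_h(x_h)$, which is closed and of finite codimension. If the cone is not $Y$, separation in the finite-dimensional quotient gives $\mu_h\neq0$ with $\theta_h=0$.

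(b) Otherwise $\mu_h\ne0$ and $\theta_h/\|\mu_h\|\to0$ along a subsequence. Then $m_h=\mu_h/\|\mu_h\|$ satisfies $m_h-\Psi_y^*m_h\to0$. By compactness, a subsequence converges to a unit vector $m=\Psi_y^*m$. Taking $u=u_h+w_h$ in (2.2) yields $(\Psi_u^*m,v)\ge0$ for all $v\in V$. This contradicts (A4)(ii). □

**THEOREM 2.2.** *Assume (A1)–(A4).*

*(a) If $\bar x$ is a strict local solution of $(\mathcal P)$, then for small $h$ there are local solutions $\bar x_h$ of $(\mathcal P_h)$ with $\bar x_h\to\bar x$.*

*(b) If (2.1) holds, then every sequence of local solutions $\bar x_h\to\bar x$ satisfies, for small $h$,*
$$
\|\bar x_h-\bar x\|\le C\big[\varepsilon_h^2+\|u_h-\bar u\|^2+(\bar d,u_h-\bar u)\big]^{1/2}\qquad\forall u_h\in\mathcal K_h. \tag{2.3}
$$

*Proof.* (a) Shrink $\mathcal B$ so that $\bar x$ is the only global solution. Take $\mathcal K_h\ni u_h\to\bar u$ and put $\rho_h=(h+\|\Psi_h(\bar y,u_h)-\bar y\|)^{-1/2}$, which tends to infinity. The functional
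$$F(x)+\rho_h\|\Psi_h(x)-y\|$$
is weakly lower semicontinuous, so it has a minimizer $\bar x_h$ on $\mathcal B\cap(Y\times\mathcal K_h)$. Comparison with $(\bar y,u_h)$ gives $\limsup F(\bar x_h)\le F(\bar x)$ and $\Psi_h(\bar x_h)-\bar y_h\to0$. Every weak cluster point is therefore feasible and optimal, hence equal to $\bar x$. Complete continuity gives $\bar y_h\to\bar y$. It follows that $\|\bar u_h-u_d\|\to\|\bar u-u_d\|$, and so $\bar u_h\to\bar u$.

For small $h$ the constraint $x\in\mathcal B$ is inactive. Thus (2.2) holds with $\theta_h=1$ and a subgradient $\mu_h$ of $\rho_h\|\cdot\|$ at $\Psi_h(\bar x_h)-\bar y_h$. If this residual is nonzero, then $\|\mu_h\|=\rho_h$, which Lemma 2.1(b) excludes for small $h$. Hence $\bar x_h$ is feasible and minimizes $F$ among the feasible points of $\mathcal B$.

(b) We adapt the contradiction argument of [7]. By Lemma 2.1, (2.2) holds at $\bar x_h$ with $\theta_h=1$ and bounded $\mu_h$. Put $t_h=\|\bar x_h-\bar x\|+\|\mu_h-\bar\mu\|$. If (2.3) fails, there are $h\to0$ and $u_h\in\mathcal K_h$ for which $t_h>0$ and the bracket in (2.3) is $o(t_h^2)$. We may assume that
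$$
\xi_h=(z_h,v_h):=\frac{\bar x_h-\bar x}{t_h}\rightharpoonup\xi=(z,v),\qquad m_h:=\frac{\mu_h-\bar\mu}{t_h}\rightharpoonup m .
$$
Set $g_h=(d_h-\bar d)/t_h$. Subtracting the two optimality systems, we obtain

$$
z_h=\Psi'\xi_h+o(1),\qquad (0,g_h)=\mathcal L''(\bar x)\xi_h+\Psi'^*m_h-(m_h,0)+o(1). \tag{2.4}
$$

In particular, $z_h\to z=\Psi'\xi$ and $g_h$ is bounded. The variational inequality $(d_h,u_h-\bar u_h)\ge0$ gives
$$
t_h(\bar d,v_h)+t_h^2(g_h,v_h)\le o(t_h^2).
$$
Since $(\bar d,v_h)\ge0$, we conclude that $\limsup(g_h,v_h)\le0$ and $(\bar d,v_h)\le C\|\bar u_h-\bar u\|+o(1)$. Hence $\xi\in C_{\bar x}$. Multiplying the second relation in (2.4) by $\xi_h$, and using the first one and compactness, we find
$$
(g_h,v_h)=\mathcal L''(\bar x)\xi^2+\Lambda\|v_h-v\|^2+o(1).
$$
By (2.1), $\xi=0$ and $\xi_h\to0$. Thus $\|m_h\|\to1$. Now (2.4) shows that $m_h\to m=\Psi_y^*m$ and $g_h\to\Psi_u^*m$. Apply (A4)(i) to $\bar u_h$ and any element of $V$. Since $0\le(d_h,w_h)=t_h(g_h,w_h)$, we get $\Psi_u^*m\perp V$. So $m=0$, a contradiction. □

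## 3. Application to (P): continuous states.

### 3.1. Main assumptions and known results.

Function spaces are $\mathbb R^m$-valued where appropriate. We denote the norms of $L^2$ and $L^p$ by $\|\cdot\|$ and $\|\cdot\|_p$. Inequalities between vectors are understood componentwise.

**(H1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain with boundary $\Gamma$ of class $C^2$.

**(H2)** $A(x,y)$ is a linear map of $\mathbb R^{m\times n}$ with $A(x,y)\xi:\xi\ge a_0|\xi|^2$ for some $a_0>0$. It is of class $C^3$ on $\mathbb R^n\times\mathbb R^m$ and bounded together with its derivatives. The function $f$ is of class $C^2$, its first and second derivatives are bounded, and $f(x,y)\cdot y\ge-C|y|$.

**(H3)** $y_d\in L^\infty$, $\Lambda>0$, and $\alpha\le\beta$ in $\mathbb R^m$.

We set $\mathcal K=\{u\in L^2:\alpha\le u\le\beta\}$ and use the following facts from linear regularity theory [1], [11].

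* For $u\in L^\infty$, every solution of (1.1) belongs to $W^{1,p}$ for some $p>2$ that depends only on $\Omega$, $m$, $a_0$ and $\sup|A|$. In particular, it lies in $C(\bar\Omega)$ if $n=2$.
* For $u\in L^\infty$, a solution in $C(\bar\Omega)$ belongs to $C^1(\bar\Omega)\cap H^2$. This follows by applying the $W^{1,p}$, Schauder and $H^2$ estimates in turn to the coefficient $A(\cdot,y)$.
* If $B$ is a Lipschitz, uniformly elliptic coefficient, then $-\operatorname{div}(B\nabla\cdot)$ is an isomorphism from $W^{2,p}\cap H_0^1$ onto $L^p$ for $2\le p<\infty$. For $p=2$ its inverse has norm at most $C(1+\|\nabla B\|_\infty)$, where $C$ depends only on $\Omega$, $m$ and the ellipticity bounds.

### 3.2. Finite element discretization of (P).

A *$\sigma$-regular mesh* is a conforming simplicial triangulation of a convex polyhedral domain $\Omega_h\subset\Omega$ in which the diameter $h_T$ of each element $T$ is at most $\sigma$ times that of its inscribed ball. Let $Y_h^k$ be the space of continuous functions that are polynomials of degree at most $k$ on each element and vanish outside $\Omega_h$. Let $I_h$ be the Lagrange interpolation. Given $\mathcal K_h\subset\mathcal K$, the discrete problem is

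$$
(\mathrm Q_h)\qquad\min\big\{F(y_h,u_h):\ (y_h,u_h)\in Y_h^k\times\mathcal K_h,\ \ \langle E(y_h),z_h\rangle=(u_h,z_h)\ \ \forall z_h\in Y_h^k\big\}.
$$

The next assumption is used in Sections 3 and 5 only.

**(H4)** We have $k=1$ and write $Y_h=Y_h^1$. The meshes are $\sigma$-regular and quasi-uniform with size $h$. Their boundary vertices lie on $\Gamma$, and $\operatorname{dist}(x,\Gamma)\le Ch^2$ on $\Omega\setminus\Omega_h$. The set $\mathcal K_h$ is one of the following:

* $\mathcal K$ itself (variational discretization);
* the functions in $\mathcal K$ that are piecewise constant on $\Omega_h$;
* the functions in $\mathcal K$ that are continuous and piecewise linear on $\Omega_h$.

Under (H4), $\|y-I_hy\|_{H^1}\le Ch\|y\|_{H^2}$ for $y\in H^2\cap H_0^1$; cf. [21]. For continuous $v$, let $\pi_hv$ be, in the three cases, $v$ itself, its interpolant at the barycenters, or its nodal interpolant. Outside $\Omega_h$ we put $\pi_hv=v$. Applying $\pi_h$ to mollified controls shows that every $u\in\mathcal K$ is an $L^2$-limit of elements of $\mathcal K_h$.

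**LEMMA 3.1.** *Assume (H1)–(H4). Then (P) and $(\mathrm Q_h)$ have solutions. Let $(y_h,u_h)\in Y_h\times\mathcal K_h$ satisfy $\|E(y_h)-u_h\|_{Y_h^*}\to0$, where $Y_h$ carries the $H_0^1$-norm. Then $\liminf F(y_h,u_h)\ge\min(\mathrm P)$. If $F(y_h,u_h)\to\min(\mathrm P)$, a subsequence converges in $L^2\times L^2$ to a solution of (P).*

*Proof.* Testing with $y_h$ bounds $y_h$ in $H_0^1$. Along a subsequence, $y_h\rightharpoonup y$ in $H_0^1$, $u_h\rightharpoonup u$ in $L^2$, and $A(\cdot,y_h)\to A(\cdot,y)$ boundedly a.e. Testing with $I_hz$ for $z\in C_c^\infty$ shows that $(y,u)$ is feasible. The Galerkin equations are solvable by coercivity and Brouwer's theorem, so feasible pairs exist. The same compactness argument applies to minimizing sequences. The assertions now follow from weak lower semicontinuity, since convergence of the values implies $\|u_h\|\to\|u\|$. □

### 3.3. The shifted state equation.

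Put $E_\lambda(y)=E(y)+\lambda y$. Then (1.1) is equivalent to $E_\lambda(y)=u+\lambda y$.

**LEMMA 3.2.** *Assume (H1)–(H4), and let $(\bar y,\bar u)$ be feasible with $\bar y\in C(\bar\Omega)$. There are $\lambda>0$ and an open ball $\mathcal O\subset L^2$ around $\bar u+\lambda\bar y$ with the following properties.*

*For $v\in\mathcal O$ and small $h$, the equation $E_\lambda(y)=v$ has exactly one solution $G(v)\in H_0^1$ and exactly one Galerkin solution $G_h(v)\in Y_h$. As mappings into $L^2$, $G$ is of class $C^2$, $G_h$ is of class $C^1$, and both are completely continuous. Moreover,*
$$
\|G_h(v)-G(v)\|+\|G_h'(v)-G'(v)\|_{\mathcal L(L^2)}\le Ch^2\qquad\forall v\in\mathcal O .
$$

*Proof.* We omit the argument $x$ and write $b_y(z,\varphi)=\langle E_\lambda'(y)z,\varphi\rangle$.

*The continuous equation.* Let $M=\|\nabla\bar y\|_4+2$. We have $\|z\|_4\le C\|z\|^{1/4}\|\nabla z\|^{3/4}$ on $H_0^1$. Hence, for $\lambda$ large, all $y,z\in H_0^1$ with $\|\nabla y\|_4\le M$ satisfy

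$$
\langle E_\lambda(y+z)-E_\lambda(y),z\rangle\ge\tfrac{a_0}2\|\nabla z\|^2,\quad b_y(z,z)\ge\tfrac{a_0}2\|\nabla z\|^2,\quad \|E_\lambda(y+z)-E_\lambda(y)\|_{H^{-1}}\le C\|\nabla z\|. \tag{3.1}
$$

No bound on $z$ is required here.

The mapping $E_\lambda:H^2\cap H_0^1\to L^2$ is of class $C^2$. Between these spaces, $E_\lambda'(\bar y)$ and its formal adjoint are compact perturbations of isomorphisms. They are injective by (3.1), hence isomorphisms. This remains true, with uniform bounds, for $y$ near $\bar y$ in $H^2$. The inverse function theorem provides $G$ on a ball $\mathcal O$ on which $G$ is bounded in $H^2$ and $\|\nabla G(v)\|_4\le M-1$. By (3.1), $G(v)$ is the only solution in $H_0^1$, and $G$ is Lipschitz from $H^{-1}$ to $H_0^1$. This gives complete continuity.

*The discrete equation.* Let $y=G(v)$. A Galerkin solution $y_h$ exists by Brouwer's theorem. Put $e=y_h-y$. Galerkin orthogonality and (3.1) give $\|\nabla e\|\le Ch$.

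Interpolation between $L^2$ and $L^6$ yields $\|\nabla(y-I_hy)\|_4\le Ch^{1/4}$. The inverse inequality yields the same bound for $\nabla(y_h-I_hy)$. Thus $\|\nabla y_h\|_4\le M$ for small $h$. Applying (3.1) at $y_h$ proves uniqueness and complete continuity, and the implicit function theorem shows that $G_h$ is of class $C^1$.

Let $E_\lambda'(y)^*\varphi=e$, so that $\|\varphi\|_{H^2}\le C\|e\|$. By Taylor's formula,
$$
\|e\|^2\le|\langle E_\lambda(y_h)-E_\lambda(y),\varphi-I_h\varphi\rangle|+C\!\int_\Omega\big(|e||\nabla e|+|e|^2|\nabla y|\big)|\nabla\varphi|+|e|^2|\varphi|\,dx\le Ch^2\|e\| .
$$

*The derivatives.* The form $D=b_{y_h}-b_y$ is given by
$$
D(z,\varphi)=\int_\Omega\Big\{[A(y_h)-A(y)]\nabla z+[A_y(y_h)-A_y(y)]z\,\nabla y_h+A_y(y)z\,\nabla e\Big\}:\nabla\varphi+[f_y(y_h)-f_y(y)]z\cdot\varphi\,dx .
$$
It satisfies

$$
|D(z,\varphi)|\le Ch^{i+j}\|z\|_{H^{1+i}}\|\varphi\|_{H^{1+j}},\qquad i,j\in\{0,1\}. \tag{3.2}
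$$

For $i+j\le1$ this follows from Hölder's inequality and $\|e\|_{H^1}\le Ch$. For $i=j=1$, integrate the term containing $\nabla e$ by parts and use $\|e\|\le Ch^2$.

Let $\|w\|=\|\psi\|=1$, $z=G'(v)w$, $z_h=G_h'(v)w$ and $E_\lambda'(y)^*\varphi=\psi$. On $Y_h$ we have $b_{y_h}(z_h,\cdot)=b_y(z,\cdot)$, so (3.1) and (3.2) give $\|z-z_h\|_{H^1}\le Ch$. Furthermore,
$$
(z-z_h,\psi)=b_y(z-z_h,\varphi-I_h\varphi)+D(z_h,I_h\varphi).
$$
Insert $z_h=z+(z_h-z)$ and $I_h\varphi=\varphi+(I_h\varphi-\varphi)$ in the last term. By (3.2), the right-hand side is $O(h^2)$. □

We now take $Y=U=L^2$, $\Psi(y,u)=G(u+\lambda y)$ and $\Psi_h(y,u)=G_h(u+\lambda y)$. In a small ball $\mathcal B$, the feasible sets of $(\mathcal P)$ and $(\mathcal P_h)$ coincide with those of (P) and $(\mathrm Q_h)$. Assumptions (A1) and (A3) hold with $\varepsilon_h=Ch^2$. Moreover, $\varphi=\Psi_u^*\mu$ satisfies

$$
E'(\bar y)^*\varphi+\lambda\varphi=\mu,\qquad \Psi_y^*\mu=\lambda\varphi. \tag{3.3}
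$$

### 3.4. Convergence.

The first result needs no nondegeneracy of the state.

**THEOREM 3.3.** *Assume (H1)–(H4).*

*(a) Let $(\bar y,\bar u)$ solve (1.1), with $\bar y\in C(\bar\Omega)$ and $\alpha_i+s\le\bar u_i\le\beta_i-s$ for all $i$ and some $s>0$. Then $(\bar y,\bar u)$ is an $L^2\times L^2$-limit of feasible pairs of $(\mathrm Q_h)$.*

*(b) Let $n=2$, and replace the bounds by $\alpha_i-t$ and $\beta_i+t$. Then $\min(\mathrm Q_h)\to\min(\mathrm P)$ for all but countably many $t>0$.*

*Proof.* (a) Apply Theorem 2.2(a) to the cost $\frac12\|y-\bar y\|^2+\frac\Lambda2\|u-\bar u\|^2$. Here $\bar\mu=0$ and $\bar d=0$. Take $V=\{v:|v|\le s\text{ a.e.}\}$. Property (A4)(i) holds because $\bar u+v\in\mathcal K$ is a limit of elements of $\mathcal K_h$. Property (A4)(ii) follows from $\Psi_y^*=\lambda\Psi_u^*$.

(b) The optimal value $j(t)$ of (P) is monotone, hence continuous outside a countable set. All states are continuous, so (a) gives $\limsup\min(\mathrm Q_h)\le j(t-s)$ for $0<s<t$. Let $s\to0$ and use Lemma 3.1. □

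### 3.5. Error estimates.

Let $(\bar y,\bar u)$ be a local solution of (P) in the sense of $L^2\times L^2$, with $\bar y\in C(\bar\Omega)$. Put $\Omega_i=\{\alpha_i<\bar u_i<\beta_i\}$. We impose a constraint qualification.

**(H5)** If $\varphi\in H_0^1$, $E'(\bar y)^*\varphi=0$ and $\varphi_i=0$ a.e. in $\Omega_i$ for all $i$, then $\varphi=0$.

This holds if $E'(\bar y)$ is invertible. It also holds, whatever the kernel of $E'(\bar y)$ is, if the bounds are inactive almost everywhere.

By (3.3), (H5) excludes the case $\theta=0$ in Lemma 2.1(a). Hence (A2) holds, and $\bar\varphi=\Psi_u^*\bar\mu$ satisfies
$$
E'(\bar y)^*\bar\varphi=\bar y-y_d,\qquad\bar d=\Lambda\bar u+\bar\varphi,\qquad\bar u=\mathbb P_{[\alpha,\beta]}(-\bar\varphi/\Lambda).
$$
Linear regularity gives first $\bar\varphi\in H^2$ and then $\bar\varphi\in W^{2,6}$. So $\bar u$ and $\bar d$ are Lipschitz. Condition (2.1) becomes

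$$
\|z\|^2+\Lambda\|v\|^2-\big(\bar\varphi,E''(\bar y)z^2\big)>0 \tag{3.4}
$$

for all nonzero $(z,v)\in(H^2\cap H_0^1)\times\overline{\operatorname{cone}}(\mathcal K-\bar u)$ with $E'(\bar y)z=v$ and $(\bar d,v)=0$.

**THEOREM 3.4.** *Assume (H1)–(H4). Let $(\bar y,\bar u)$ be a strict local solution of (P) with $\bar y\in C(\bar\Omega)$ that satisfies (H5) and (3.4). Then there are local solutions $(\bar y_h,\bar u_h)$ of $(\mathrm Q_h)$ converging to it in $L^2\times L^2$. Every such sequence satisfies*
$$
\|\bar y_h-\bar y\|+\|\bar u_h-\bar u\|=\begin{cases}O(h^2)&\text{for the variational discretization,}\\ O(h)&\text{for piecewise constant controls,}\\ o(h)&\text{for piecewise linear controls.}\end{cases}
$$
*The last order improves to $O(h^{3/2})$ if the elements on which some $\bar u_i$ is neither constant nor equal to $-\bar\varphi_i/\Lambda$ have total measure $O(h)$.*

*Proof.* Let $V$ consist of all $v$ with $v_i\in C_c(\Omega_i)$ and $\bar u\pm v\in\mathcal K$. By (3.3), (A4)(ii) is (H5).

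For (A4)(i), define $u_h+w_h$ by projecting the degrees of freedom of $u_h+\pi_hv$ onto $[\alpha,\beta]$. In the variational case, project pointwise. For small $h$, the $i$th component of $w_h$ is supported in $\Omega_i$, where $\bar d_i=0$. Since $\pi_h(\bar u+v)\in\mathcal K_h$, the projection changes each degree of freedom by at most the modulus of the corresponding one of $u_h-\pi_h\bar u$. Hence $\|w_h-\pi_hv\|\le C\|u_h-\pi_h\bar u\|\to0$.

Theorem 2.2 is thus applicable. We take $u_h=\pi_h\bar u$ in (2.3) and estimate as in [7, Section 4]. On an element where $\bar d_i$ has no zero, $\bar u_i$ is constant and is interpolated exactly. On any other element, $|\bar d_i|\le Ch$. The bracket in (2.3) is therefore at most $C(h^4+h\|\pi_h\bar u-\bar u\|)$. In the three cases, $\|\pi_h\bar u-\bar u\|$ is $0$, $O(h)$ and $o(h)$.

Under the additional assumption, the exceptional elements contribute $O(h^3)$ to the bracket. On the others, $\bar d_i(\pi_h\bar u_i-\bar u_i)=0$, and the squared interpolation errors add up to $O(h^4)$. □

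## 4. Failure of the finite element method in three dimensions.

### 4.1. The system and the main results.

Let $n=m=3$, $f=0$ and $\Omega=B_3$, where $B_r(a)$ is the open ball and $B_r=B_r(0)$. For $y\neq0$ put $\hat y=y/|y|$, and let $\hat 0$ be a fixed unit vector. We set
$$
P(y)=I-\hat y\otimes\hat y,\qquad\nu_a(x)=\frac{x-a}{|x-a|},\qquad\nu=\nu_0 .
$$
Then $\nabla\nu=P(\nu)/|x|$. Choose $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1=\chi(0)$, and define

$$
\begin{gathered}
g(\rho)=\sum_{j\ge1}\chi(\rho-4^j),\qquad S(y)\xi=\xi-\tfrac12g(|y|)\,(P(y):\xi)\,P(y),\\
N\xi=(\operatorname{tr}\xi)I-\xi^{\mathsf T},\qquad A_*(y)=S(y)+\tfrac29N .
\end{gathered}
$$

The coefficient $A_*$ is symmetric and of class $C^\infty$, and all its derivatives are bounded. The form $N$ is a null Lagrangian: $\int N\nabla y:\nabla z\,dx=0$ for $y\in H^1$ and $z\in H_0^1$. It therefore drops out of the equation and of its Galerkin version.

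To check ellipticity, write $\xi=\ell P+\xi^\circ$ with $P=P(y)$ and $\ell=\frac12P:\xi$. Then $P:\xi^\circ=0$ and $|\operatorname{tr}\xi^\circ|=|\hat y\cdot\xi^\circ\hat y|\le|\xi^\circ|$. Hence
$$
N\xi:\xi=2\ell^2+4\ell\operatorname{tr}\xi^\circ+(\operatorname{tr}\xi^\circ)^2-\operatorname{tr}\big((\xi^\circ)^2\big)\ge\ell^2-4|\xi^\circ|^2 .
$$
Since $|\xi|^2=2\ell^2+|\xi^\circ|^2$ and $S\xi=\xi^\circ+(1-g)\ell P$, we obtain

$$
|\xi|^2\le2N\xi:\xi+9|\xi^\circ|^2,\qquad|\xi^\circ|^2\le|S\xi|^2\le S\xi:\xi . \tag{4.1}
$$

Thus $A_*$ satisfies (H2) with $a_0=1/9$.

For $R=4^j$ we have $S(R\nu)\nabla(R\nu)=0$. Fix $\psi\in C_c^\infty(\Omega)$ with $\psi=1$ on $B_2$. Then
$$
y_*=R\,\psi\,\nu\in H_0^1\cap L^\infty
$$
solves (1.1) for $A=A_*$, with a nonzero control $u_*\in C_c^\infty(\Omega)$.

Fix $\sigma$ and $k\ge1$. We call $y$ a *regular state* for $u\in L^2$ if it is either a Galerkin solution in $Y_h^k$ on some $\sigma$-regular mesh or a weak solution of (1.1) that is continuous in $\Omega$. Nothing is assumed about the size or the grading of the mesh.

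**THEOREM 4.1.** *Let $R=4^j$ be sufficiently large, depending only on $\sigma$ and $k$. For every $M>0$ there is $\eta\in(0,1/18]$ with the following property. If $A(x,y)$ is a Carathéodory function with $|A-A_*|\le\eta$, if $\|u\|\le M$, and if $y$ is a regular state for $u$, then*
$$
\|y-y_*\|\ge\eta .
$$

Let $C_b^3$ denote the space of coefficients $A(y)$ with bounded continuous derivatives up to order three.

**THEOREM 4.2 (Lavrentiev gap).** *Given $\sigma$, $k$ and $\omega>1$, there are $\Lambda>0$, $y_d\in C_c^\infty(\Omega)$, $\beta_0>0$, and an open set $\mathcal A\subset C_b^3$ of uniformly elliptic coefficients with $A_*\in\overline{\mathcal A}$, such that the following holds. If $A\in\mathcal A\cup\{A_*\}$ and $\alpha_i\le-\beta_0$, $\beta_i\ge\beta_0$ for all $i$, then*
$$
F(y,u)\ \ge\ \omega\,\min(\mathrm P)\ >\ 0
$$
*for every $u\in L^2$ and every regular state $y$ for $u$. In particular, $\inf(\mathrm Q_h)\ge\omega\min(\mathrm P)$ for every $\sigma$-regular mesh and every $\mathcal K_h\subset\mathcal K$.*

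Thus Theorem 3.3(a) is false without continuity of the state, and Theorem 3.3(b) is false for $n=3$.

For the proofs we divide $y$ and $u$ by $R$, replace $g$ by $g(R\,\cdot)$ and rescale the coefficients accordingly. With $\varepsilon=1/R$ we then have $y_*=\nu$ in $B_2$ and

$$
0\le g\le1=g(1),\qquad g(\rho)=0\ \text{ if }\ \varepsilon\le|\rho-1|\le\tfrac12 . \tag{4.2}
$$

We introduce the energy density and the excess
$$
q=S(y)\nabla y:\nabla y,\qquad\mathcal E(y;a,r)=\frac1{r^3}\int_{B_r(a)}|y-\nu_a|^2dx+\frac1r\int_{B_r(a)}q\,dx .
$$
We shall prove that a small excess on one ball forces a small excess on a ball eight times smaller. For a continuous function this cannot go on indefinitely.

### 4.2. Three tools.

*A Caccioppoli inequality.* Suppose that $w\in H^1$ satisfies $\nabla w=bP(y)+e$, with a scalar function $b$ and any measurable field $y$. Apply (4.1) to $\nabla(\zeta w)$ for $\zeta\in C_c^\infty$ and integrate. The null Lagrangian disappears, and we get

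$$
\|\nabla(\zeta w)\|\le3\,\|\zeta e+w\otimes\nabla\zeta\| . \tag{4.3}
$$

*Polynomials with values near the sphere.* Let $\kappa(\varepsilon)$ be the supremum of $h_T\|\nabla p\|_{L^\infty(T)}$ over all $\sigma$-regular simplices $T$ and all polynomials $p:\mathbb R^3\to\mathbb R^3$ of degree at most $k$ that satisfy $\big||p|-1\big|\le\varepsilon$ on at least half of $T$. Then

$$
\kappa(\varepsilon)\to0\quad\text{as }\varepsilon\to0 . \tag{4.4}
$$

To see this, take such polynomials $p_j$ on the reference simplex, with $\varepsilon_j\to0$. They are bounded, since otherwise normalization would produce a nonzero polynomial vanishing on a set of positive measure. Any limit $p$ satisfies $|p|^2=1$ on a set of positive measure, hence on all of $\mathbb R^3$. A bounded polynomial is constant, and (4.4) follows.

*A local energy identity.* Let $y\in H^1(B_1)$ satisfy

$$
\int_{B_1}(S(y)+\Theta)\nabla y:\nabla z\,dx=\int_{B_1}u\cdot z\,dx \tag{4.5}
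$$

with a bounded measurable coefficient $\Theta$. In the *continuous case*, (4.5) holds for all $z\in H_0^1(B_1)$. In the *discrete case*, $B_1$ is covered by a $\sigma$-regular mesh, $y$ is a finite element function of degree $k$, and (4.5) holds for all such functions $z$ supported in $B_1$.

Let $\zeta\in C_c^\infty(B_1)$. Put $\varrho=I_h(\zeta y)-\zeta y$ in the discrete case and $\varrho=0$ otherwise. Then $\varrho$ vanishes on the elements where $\zeta$ is constant. If $h_T\le1$, the superapproximation argument [19] gives

$$
\|\varrho\|_{H^1(T)}\le Ch_T^k|\zeta y|_{H^{k+1}(T)}\le C_\zeta h_T^k\|y\|_{H^k(T)}\le C_\zeta h_T\|y\|_{H^1(T)} . \tag{4.6}
$$

Since $P(y)y=0$, we have $S(y)\nabla y:(y\otimes\nabla\zeta)=\frac12\nabla|y|^2\cdot\nabla\zeta$. If $z=\zeta y+\varrho$ is supported in $B_1$, then (4.5) yields

$$
\int\zeta q=\frac12\int(|y|^2-1)\Delta\zeta-\int S(y)\nabla y:\nabla\varrho+\int u\cdot z-\int\Theta\nabla y:\nabla z . \tag{4.7}
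$$

We also use repeatedly that $|\hat p-e|\le2|p-e|$ whenever $p=|p|\hat p$ and $|\hat p|=|e|=1$.

### 4.3. Improvement of the energy.

**LEMMA 4.3.** *There are $\delta_0>0$ and $C_0$, depending only on $\sigma$ and $k$, with the following property. Let $\delta\le\delta_0$, and let $y$ satisfy (4.5) in either case, with*
$$
\varepsilon+\kappa(\varepsilon)\le\delta^2,\qquad\|u\|_{L^2(B_1)}\le\delta^2,\qquad|\Theta|\le\delta^2,\qquad\mathcal E(y;0,1)\le\delta .
$$
*Then*
$$
\int_{B_{1/2}}q\,dx+\big\||y|-1\big\|_{H^1(B_{1/2})}^2\le C_0\,\delta^{4/3}. \tag{4.8}
$$

*Proof. Step 1: closeness in $H^1$ on an annulus.* By (4.1), $\nabla y=\ell P(y)+(\nabla y)^\circ$ with $|(\nabla y)^\circ|^2\le q$. Hence (4.3) gives $\|y\|_{H^1(B_{7/8})}\le C$. Moreover,
$$
\nabla(y-\nu)=\Big(\ell-\frac1{|x|}\Big)P(y)+\frac{P(y)-P(\nu)}{|x|}+(\nabla y)^\circ,\qquad|P(y)-P(\nu)|\le4|y-\nu| .
$$
Let $D=\{1/4<|x|<7/8\}$. Applying (4.3) to $y-\nu$, we obtain

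$$
\int_DW\,dx\le C\delta,\qquad W:=q+|\nabla(y-\nu)|^2+|y-\nu|^2 . \tag{4.9}
$$

*Step 2: the set where $y$ leaves the sphere.* Let $\Sigma=\{x\in D:\big||y|-1\big|>\varepsilon\}$. At a point of $\Sigma$, either $|y-\nu|\ge1/2$, or $g(|y|)=0$ by (4.2). In the second case $q=|\nabla y|^2$, so that $W\ge\frac12|\nabla\nu|^2\ge1$. Thus

$$
W\ge\tfrac14\ \text{ on }\Sigma,\qquad|\Sigma|\le C\delta . \tag{4.10}
$$

By (4.9), $\|y-\nu\|_{L^6(D)}\le C\delta^{1/2}$. Hölder's inequality now gives

$$
\int_D\big||y|^2-1\big|\le C\varepsilon+\int_\Sigma\big(2|y-\nu|+|y-\nu|^2\big)\le C\big(\varepsilon+|\Sigma|^{5/6}\delta^{1/2}+|\Sigma|^{2/3}\delta\big)\le C\delta^{4/3}. \tag{4.11}
$$

Fix $\zeta\in C_c^\infty(B_{3/4})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{5/8}$.

*Step 3: the mesh is fine on average.* Consider the discrete case. Let $T\subset D$ be any $\sigma$-regular simplex on which $y$ is a polynomial and for which $h_T\ge2\kappa(\varepsilon)$. We claim that

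$$
\int_TW\,dx\ge\tfrac18|T|,\qquad\text{and hence}\qquad h_T\le C\delta^{1/3}. \tag{4.12}
$$

If $|T\cap\Sigma|\ge|T|/2$, this follows from (4.10). Otherwise $|\nabla y|\le\kappa(\varepsilon)/h_T\le1/2$ on $T$. Since $|\nabla\nu|\ge\sqrt2$, we then have $W\ge1/4$ on all of $T$.

Let $Z=\{5/8\le|x|\le3/4\}$. An element that meets $Z$ and has diameter greater than $1/16$ contains a homothetic copy of itself of diameter $1/16$ that meets $Z$. This copy lies in $D$, which contradicts (4.12) for small $\delta_0$. So all elements meeting $Z$ lie in $D$. On the remaining elements $\zeta$ is constant. In particular, $\zeta y+\varrho$ is supported in $B_{7/8}$.

We sum (4.6), treating the elements with $h_T<2\kappa(\varepsilon)$ and those covered by (4.12) separately:

$$
\|\varrho\|_{H^1}^2\le C\sum_{T\cap Z\ne\emptyset}h_T^2\int_T(1+W)\le C\kappa(\varepsilon)^2+C\delta^{2/3}\int_DW\le C\delta^{5/3}. \tag{4.13}
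$$

*Step 4: conclusion.* By (4.1), $\|S(y)\nabla y\|_{L^2(B_1)}\le\delta^{1/2}$. Inserting (4.11) and (4.13) in (4.7), we find
$$
\int_{B_{1/2}}q\,dx\le C\big(\delta^{4/3}+\delta^{1/2}\delta^{5/6}+\delta^2\big)\le C\delta^{4/3}.
$$
Since $P(y)\hat y=0$, we have $\big|\nabla|y|\big|^2\le|(\nabla y)^\circ|^2\le q$. By (4.10), the function $(||y|-1|-\varepsilon)_+$ vanishes on at least half of $B_{1/2}$. Poincaré's inequality completes the proof. □

### 4.4. Improvement of the distance.

The next lemma does not use the equation.

**LEMMA 4.4.** *For every $C_0$ there is $\delta_1>0$, independent of $\varepsilon$, with the following property. If $\delta\le\delta_1$ and $y\in H^1(B_1)$ satisfies $\mathcal E(y;0,1)\le\delta$ and (4.8), then $\mathcal E(y;a,1/8)\le\delta$ for some $a$ with $|a|\le1/8$.*

*Proof.* Suppose that there is a sequence of counterexamples with $\delta\to0$ and arbitrary $\varepsilon$. We suppress the index. In view of (4.8), it suffices to find, along a subsequence, points $a\to0$ with

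$$
\|y-\nu_a\|_{L^2(B_{1/4})}=o(\delta^{1/2}). \tag{4.14}
$$

*Step 1: an approximate distance function.* In this step all norms are taken over $B_{1/2}$. By (4.3), $y$ is bounded in $H^1$. Since $P(y)$ is symmetric, $\|\operatorname{curl}y\|\le C\|(\nabla y)^\circ\|\le C\delta^{2/3}$.

Let $\nabla d$ be the $L^2$-projection of $y$ onto the gradients. The field $y-\nabla d$ is divergence free and has zero normal trace. On a ball, the $H^1$-norm of such a field is bounded by the $L^2$-norm of its curl [12, Chapter I, §3]. Therefore
$$
\|y-\nabla d\|_{H^1}\le C\delta^{2/3}.
$$
Normalize $d$ so that $d-|x|$ has mean value zero. Then $\|d-|x|\|_{H^1}\le C\delta^{1/2}$. Since $d$ is bounded in $H^2$, it converges to $|x|$ uniformly.

For $|c|\le1$ and $a\in\mathbb R^3$ put
$$
w_{c,a}=(d-c)\,y-(x-a).
$$
Differentiation gives $\nabla w_{c,a}=\big((d-c)\ell-1\big)P(y)+e_c$, where
$$
e_c=y\otimes(\nabla d-y)+(|y|^2-1)\,\hat y\otimes\hat y+(d-c)(\nabla y)^\circ .
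$$
By (4.8) and the embedding $H^1\subset L^4$, we have $\|e_c\|\le C\delta^{2/3}$. Moreover, $w_{0,0}=(d-|x|)y+|x|(y-\nu)$, so that $\|w_{0,0}\|\le C\delta^{1/2}$.

*Step 2: linearization.* By (4.3), a subsequence of $\delta^{-1/2}w_{0,0}$ converges to some $w$, weakly in $H^1(B_{3/8})$ and strongly in $L^2(B_{3/8})$. We may assume that $P(y)\to P(\nu)$ a.e. Since $\delta^{-1/2}e_0\to0$, the limit satisfies $\nabla w=bP(\nu)$ with a scalar $b\in L^2$.

This gradient is symmetric, so $\Delta w=\nabla\operatorname{div}w$. In the sense of distributions on the punctured ball, this means
$$
P(\nu)\nabla b-\frac{2b}{|x|}\nu=2\nabla b .
$$
The tangential and radial parts give $P(\nu)\nabla b=0$ and $\nu\cdot\nabla b=-b/|x|$. Hence $|x|b$ is constant, and $w=c_0\nu-a_0$ with $c_0\in\mathbb R$ and $a_0\in\mathbb R^3$.

Put $c=\delta^{1/2}c_0$ and $a=\delta^{1/2}a_0$. Then
$$
\delta^{-1/2}w_{c,a}=\delta^{-1/2}w_{0,0}-c_0y+a_0\to0\quad\text{in }L^2(B_{3/8}).
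$$
Apply (4.3) once more, with $\zeta\in C_c^\infty(B_{3/8})$ equal to $1$ on $B_{1/4}$. Then use Hardy's inequality $\big\|\zeta w_{c,a}/|x-a|\big\|\le2\|\nabla(\zeta w_{c,a})\|$. We arrive at
$$
\Big\|\frac{d-c}{|x-a|}\,y-\nu_a\Big\|_{L^2(B_{1/4})}=o(\delta^{1/2}).
$$
Let $H=\{x\in B_{1/4}:d<c\}$. Passing to unit vectors and using $\||y|-1\|\le C\delta^{2/3}$, we get

$$
\|y-\nu_a\|_{L^2(B_{1/4}\setminus H)}+\|y+\nu_a\|_{L^2(H)}=o(\delta^{1/2}). \tag{4.15}
$$

*Step 3: the set $H$ is negligible.* By uniform convergence, $(c-d)_+$ eventually has compact support in $B_{1/4}$. Since $\operatorname{div}\nu_a\ge0$, (4.15) implies
$$
0\le\int_{B_{1/4}}(c-d)_+\operatorname{div}\nu_a=\int_H\nabla d\cdot\nu_a\le-|H|+|H|^{1/2}\|\nabla d+\nu_a\|_{L^2(H)}=-|H|+|H|^{1/2}o(\delta^{1/2}).
$$
So $|H|=o(\delta)$, and (4.15) gives (4.14). □

### 4.5. Proof of Theorem 4.1.

Fix $\delta\le\min\{\delta_0,\delta_1,1/7\}$. By (4.4), we have $\varepsilon+\kappa(\varepsilon)\le\delta^2$ for all large $R$. Given $M$, choose $r\in(0,1/4)$ with $Mr^{1/2}\le\delta^2$.

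Suppose that the assertion fails. Then there are coefficients $A_j\to A_*$ uniformly, controls with $\|u_j\|\le M$, and regular states $y_j\to y_*$ in $L^2$. By ellipticity, the $y_j$ are bounded in $H_0^1$. We may assume that either all of them are continuous weak solutions or all of them are Galerkin solutions.

In the second case we need two properties of the meshes.

* They cover $B_1$ for large $j$. Otherwise, by convexity of $\Omega_h$, $y_j$ would vanish on a half-space whose boundary meets $B_1$. This is incompatible with $y_j\to\nu$ in $L^2(B_2)$.
* The diameters of the elements meeting $B_1$ tend to zero. Otherwise, by shape regularity, infinitely many $y_j$ would be polynomials on one fixed ball in $B_2$. Then $\nu$ would be a polynomial there.

In both cases $y_j$ satisfies (4.5) with $\Theta_j=A_j(\cdot,y_j)-A_*(y_j)\to0$. Use (4.7) with $\zeta\in C_c^\infty(B_{2r})$, $0\le\zeta\le1$ and $\zeta=1$ on $B_r$. By (4.6), $\varrho_j\to0$ in $H^1$. Also $|y_j|^2\to1$ in $L^1(B_1)$. Therefore
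$$
\limsup_{j\to\infty}\mathcal E(y_j;0,r)\le\frac Mr|B_{2r}|^{1/2}\le6\delta^2<\delta .
$$
Fix $j$ with $\mathcal E(y_j;0,r)\le\delta$ and $|\Theta_j|\le\delta^2$, and write $y=y_j$.

Suppose that $\mathcal E(y;a,s)\le\delta$ for some ball $B_s(a)\subset B_r$. The function $y(a+s\,\cdot)$ satisfies (4.5) with the right-hand side $s^2u_j(a+s\,\cdot)$. The norm of this right-hand side in $L^2(B_1)$ is at most $Ms^{1/2}\le\delta^2$, and scaling does not change $\sigma$. Lemmas 4.3 and 4.4 therefore provide a ball $B_{s/8}(a')\subset B_s(a)$ with $\mathcal E(y;a',s/8)\le\delta$.

By induction we obtain nested balls $B_{s_i}(a_i)$, $s_i=8^{-i}r$, that shrink to a point $x_0$ and all have excess at most $\delta$. But $y$ is continuous at $x_0$, and $\nu$ has mean value zero on $B_1$. Hence
$$
\delta\ge\lim_{i\to\infty}\int_{B_1}|y(a_i+s_ix)-\nu(x)|^2dx=\big(|y(x_0)|^2+1\big)|B_1|>1 .
$$
This is a contradiction. □

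### 4.6. Proof of Theorem 4.2.

We first show that singular states persist on open sets of coefficients.

**LEMMA 4.5.** *For every $\tau>0$ there is a nonempty open set $\mathcal A_\tau\subset C_b^3$, within distance $\tau$ of $A_*$, such that for each $A\in\mathcal A_\tau$ equation (1.1) has a solution $(y_A,u_A)$ with $\|y_A-y_*\|+\|u_A-u_*\|_\infty\le\tau$.*

*Proof.* We keep the normalization (4.2) and extend functions on the sphere $\mathbb S^2$ homogeneously of degree zero. The mapping
$$
\mathcal N(A,y)=\operatorname{div}[A(y)\nabla y]\big|_{\mathbb S^2}
$$
is of class $C^1$ from $C_b^3\times C^{2,1/2}(\mathbb S^2)$ to $C^{0,1/2}(\mathbb S^2)$. Since $g'(1)=0$, its derivative with respect to $y$ at $(A_*,\nu)$ is
$$
Lz=\operatorname{div}\Big[\nabla z-\tfrac12(P:\nabla z)P+\frac{Pz\otimes\nu+\nu\otimes Pz}{|x|}\Big],\qquad P=P(\nu).
$$
This is a strongly elliptic operator on $\mathbb S^2$, so it has index zero. If $Y$ is a spherical harmonic of degree $l$ and $s=l(l+1)$, a direct computation gives
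$$
L(Y\nu)=-sY\nu+\nabla_{\mathbb S}Y,\qquad L(\nabla_{\mathbb S}Y)=\big(2-\tfrac s2\big)\nabla_{\mathbb S}Y,\qquad L(\nu\times\nabla_{\mathbb S}Y)=(2-s)\,\nu\times\nabla_{\mathbb S}Y .
$$
These fields form a complete system, and $s\ne4$. Hence $\ker L$ is spanned by $\nu$ and the fields $c\times\nu$ with $c\in\mathbb R^3$. The range of $L$ is the $L^2$-orthogonal complement of $\ker L$.

Choose $\gamma\in C_c^\infty(0,\infty)$ with $\gamma(1)=0$ and $\gamma'(1)=1$, and put
$$
A_\theta(y)\xi=A_*(y)\xi+\theta\big[\xi-\xi^{\mathsf T}+\gamma(|y|)\xi\big].
$$
Then $\mathcal N(A_\theta,\nu)=0$. The derivative at $(A_\theta,\nu)$ is $L+\theta L_1$, where
$$
L_1z=\operatorname{div}\big[\nabla z-(\nabla z)^{\mathsf T}+(\nu\cdot z)\nabla\nu\big].
$$
On $\ker L$ we have $L_1z=-2z$. The Schur complement of $L+\theta L_1$ on $\ker L$ is therefore $-2\theta I+O(\theta^2)$. So $L+\theta L_1$ is invertible for small $\theta>0$.

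By the implicit function theorem, each $A$ near $A_\theta$ has a solution $\nu_A$ of $\mathcal N(A,\nu_A)=0$, and $\nu_A\to\nu$ in $C^2(\mathbb S^2)$ as $A\to A_\theta$. The flux is $O(1/|x|)$, so $\nu_A$ is a weak solution across the origin. Put $y_A=\psi\nu_A$ and $u_A=-\operatorname{div}[A(y_A)\nabla y_A]$. Then $u_A=0$ in $B_2$. It remains to take first $\theta$, and then the neighborhood of $A_\theta$, sufficiently small. □

We return to the original variables. Put $M^2=2\omega\|u_*\|^2$ and take $\eta$ from Theorem 4.1. Choose $\Lambda>0$, and then a nonzero $y_d\in C_c^\infty(\Omega)$, such that
$$
\Lambda M^2\le\eta^2/4,\qquad\|y_d-y_*\|^2<\Lambda\|u_*\|^2 .
$$
Then $F(y_*,u_*)<\Lambda\|u_*\|^2$. There is $\tau_0\in(0,\eta)$ such that the pairs of Lemma 4.5 satisfy the same strict inequality for all $\tau\le\tau_0$.

Let $\mathcal A=\bigcup_{\tau\le\tau_0}\mathcal A_\tau$ and $\beta_0=\|u_*\|_\infty+1$. For $A\in\mathcal A\cup\{A_*\}$ we obtain $\min(\mathrm P)<\Lambda\|u_*\|^2$. The minimum is positive, because $u=0$ forces $y=0\ne y_d$.

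Let $y$ be a regular state for $u$. If $\|u\|>M$, then $F(y,u)\ge\Lambda M^2/2$. If $\|u\|\le M$, then Theorem 4.1 gives $\|y-y_d\|\ge\eta/2$, and so $F(y,u)\ge\eta^2/8\ge\Lambda M^2/2$. In both cases,
$$
F(y,u)\ge\omega\Lambda\|u_*\|^2>\omega\min(\mathrm P).\qquad\square
$$

## 5. A convergent relaxation of $(\mathrm Q_h)$.

The gap arises because the Galerkin equations are imposed exactly. Given tolerances $\tau_h>0$, consider instead

$$
(\mathrm R_h)\qquad\min\big\{F(y_h,u_h):\ (y_h,u_h)\in Y_h\times\mathcal K_h,\ \ \|E(y_h)-u_h\|_{Y_h^*}\le\tau_h\big\}.
$$

Evaluating the constraint requires one discrete Poisson problem for each component. The feasible set is nonempty, bounded and weakly closed, so $(\mathrm R_h)$ has a solution.

**THEOREM 5.1.** *Assume (H1)–(H4). There is $s>0$, depending only on $\Omega$, $m$, $a_0$ and $\sup|A|$, with the following property. If $\tau_h\to0$ and $h^s/\tau_h\to0$, then $\min(\mathrm R_h)\to\min(\mathrm P)$. Moreover, every sequence of solutions of $(\mathrm R_h)$ with $h\to0$ has a subsequence that converges in $L^2\times L^2$ to a solution of (P). The choice $\tau_h=1/|\ln h|$ is always admissible.*

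*Proof.* Let $(y,u)$ solve (P). By Lemma 3.1, it suffices to construct $(y_h,u_h)\in Y_h\times\mathcal K_h$ that converge to $(y,u)$ in $L^2\times L^2$ and satisfy $\|E(y_h)-u_h\|_{H^{-1}}\le Ch^s$.

Let $p>2$ be as in Section 3.1, and define $r>2$ by $1/p+1/r=1/2$. A subscript $t$ on $B$ or $u$ denotes mollification at the scale $t=h^{1/2}$. Extend $y$ by zero and put $B=A(\cdot,y)$. This coefficient is bounded and belongs to $H^1_{\rm loc}(\mathbb R^n)$. Hence $B_t$ is uniformly elliptic, and
$$
\|\nabla B_t\|_\infty\le C/t,\qquad\|B_t-B\|_r\le C\|B_t-B\|^{2/r}\le Ch^{1/r}.
$$
Let $w\in H_0^1$ solve $-\operatorname{div}(B_t\nabla w)=u-f(\cdot,y)$. Then
$$
\|w-y\|_{H^1}\le C\|B_t-B\|_r\|\nabla y\|_p\le Ch^{1/r},\qquad\|w\|_{H^2}\le C/t .
$$
So $y_h=I_hw$ satisfies $\|y_h-y\|_{H^1}\le Ch^{1/r}$. Since $A$ is bounded and Lipschitz,
$$
\|E(y_h)-E(y)\|_{H^{-1}}\le C\|y_h-y\|_{H^1}+C\|y_h-y\|^{2/r}\|\nabla y\|_p\le Ch^{2/r^2}.
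$$

Finally, extend $u$ by $\alpha$ and put $u_h=\pi_hu_t\in\mathcal K_h$. Then $u_h\to u$ in $L^2$, and $\|u_h-u\|_{H^{-1}}\le C(h/t+t)\le Ch^{1/2}$. The assertion follows with $s=2/r^2$. □

*Remark 5.2.* Theorem 5.1 applies to the problems of Theorem 4.2, but it gives no order of convergence. We do not know whether one can be obtained for discontinuous optimal states. Theorem 4.2 concerns conforming elements with exact integration, and its data depend on $\sigma$ and $k$. It makes no assertion about methods in which the degree tends to infinity.
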